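\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\crs}{cr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Stability and convergence of large-step gradient descent\\ near arbitrary minimisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

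\begin{abstract}
Near a minimiser of an analytic function, gradient descent with a small step size is stable and convergent by the \L ojasiewicz inequality. At the large step sizes used in deep learning, general results of this kind have required the minimisers to form a nondegenerate manifold. In this paper we treat arbitrary minimisers of arbitrary analytic objectives, with any momentum $\beta\in[0,1)$. On each compact set, and for all but finitely many step sizes $\eta$, we prove that a minimiser is Lyapunov stable if and only if its largest Hessian eigenvalue is at most $2(1+\beta)/\eta$, equality included, and that every orbit whose objective values remain close to the minimum converges to a single minimiser. The main tool is an approximate Fej\'er inequality, valid near every local minimum of an analytic function.
\end{abstract}

\section{Introduction}

This paper proves a large-step counterpart of the \L ojasiewicz stability and convergence theorems for minimisers of analytic functions. It makes no assumption on the geometry of the set of minimisers, on the growth of the objective away from this set, or on the multiplicities of the Hessian eigenvalues.

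\vspace{2mm}

\noindent\textbf{Large-step gradient descent near a minimiser: }Let $\ell:\RB^d\to\RB$ be real analytic and non-constant. We consider gradient descent with step size $\eta>0$ and heavy-ball momentum $\beta\in[0,1)$ \cite{polyak},
\begin{equation}\label{eq:gd}
w_{n+1}=w_n+\beta(w_n-w_{n-1})-\eta\nabla\ell(w_n),\qquad n\geq0.
\end{equation}
Ordinary gradient descent is the case $\beta=0$, in which one may put $w_{-1}=w_0$. Write $\lm(w)$ for the largest eigenvalue of $\nabla^2\ell(w)$. The linearisation of \eqref{eq:gd} at a local minimiser $p$ has an eigenvalue outside the unit circle precisely when $\lm(p)$ exceeds the \emph{threshold}
\[
\lambda:=2(1+\beta)/\eta .
\]
When neural networks are trained, $\lm(w_n)$ typically rises to this threshold and hovers there, while $\ell(w_n)$ decreases non-monotonically \cite{cohen}. This ``edge of stability'' is exactly the situation in which the linearisation is inconclusive.

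MacDonald \cite{macdonald} singles out the behaviour of gradient descent near a minimiser with $\lm\approx\lambda$ as a question which must be settled before large-step training can be understood, and constructs locally invariant manifolds and foliations for this purpose. Such objects remove the directions which contract exponentially. When the minimisers form a Morse--Bott manifold, what remains is a bifurcating oscillation coupled to a drift along the manifold. Minimisers of deep learning objectives are, however, often singular \cite{watanabe}: redundant neurons and rank-deficient targets both produce crossing sheets of minimisers. The centre manifold then also carries the gradient flow of a degenerate function. This flow can keep raising $\lm$, and each resulting burst of oscillation can raise $\ell$ and restart the flow. We show that this feedback cannot sustain itself.

\vspace{2mm}

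\noindent\textbf{Small steps: }If $\eta$ is small enough that $\ell$ decreases sufficiently at each step, the \L ojasiewicz gradient inequality implies that local minimisers are stable and that bounded orbits converge, whatever the singularities \cite{lojasiewicz,ama,abs}. With momentum, the corresponding argument requires $\eta\|\nabla^2\ell\|<2(1-\beta)$ \cite{ipiano}. Local convergence in the larger range $\lm<\lambda$ is known under a Polyak--\L ojasiewicz inequality \cite{kassing}, which excludes singular minimisers. In the opposite direction, under mild hypotheses almost no orbit converges to a point with $\lm>\lambda$ \cite{ahn,bolte}.

\vspace{2mm}

\noindent\textbf{Large steps: }The mechanism by which oscillation lowers $\lm$ was identified by Damian, Nichani and Lee \cite{damian}. It underlies the central flow \cite{central} and the rod flow \cite{rod}, which are approximate models; see \cite{berthier} for a perturbative derivation of the former. The closest convergence theorems to ours appear to be the following. MacDonald et al.\ \cite{macdonaldeos} and MacDonald and Vidal \cite{macdonaldvidal} obtain normal forms and rates near the flattest points of a Morse--Bott manifold of minimisers. Gan \cite[Theorem 4.4]{gan} treats a point of such a manifold at which $\lm=2/\eta$ and the derivative of $\lm$ along the manifold is nonzero. All three works take $\beta=0$, assume that $\lm$ is simple, and impose a sign condition on a coefficient of the period-doubling bifurcation.

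\vspace{2mm}

\noindent\textbf{Basic definitions and statement of results: }Some step sizes must be excluded. For $\ell(w)=w^2+w^4$, $\eta=1$ and $\beta=0$, one has $\lm(0)=\lambda$, but the map $w\mapsto-w-4w^3$ is unstable. The following definition says which ones we exclude.

\begin{definition}\label{def:regular}
Let $p$ be a local minimiser of $\ell$.
\begin{enumerate}
\item A vector $u$ is \textbf{neutral} at $p$ if $u=V(p)$ for a Lipschitz vector field $V$ such that $|V\cdot\nabla\ell|\leq C|\ell-\ell(p)|$ near $p$ for some constant $C$.
\item A number $\lambda>0$ is \textbf{regular} at $p$ if, for some neutral $u$, the quadratic form $\nabla^3\ell(p)[u,\cdot,\cdot]$ is positive definite on $\ker(\lambda I-\nabla^2\ell(p))$. Otherwise $\lambda$ is \textbf{exceptional} at $p$.
\end{enumerate}
\end{definition}

In particular, only eigenvalues of $\nabla^2\ell(p)$ can be exceptional at $p$. These eigenvalues usually fill whole intervals as $p$ ranges over the minimisers, but the exceptional ones do not.

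\begin{theorem}[Finiteness of exceptional thresholds]\label{thm:finite}
For any compact $\KC\subset\RB^d$, only finitely many numbers are exceptional at some local minimiser in $\KC$. If $\ell$ is also definable in an o-minimal expansion of the real field, the same holds with $\RB^d$ in place of $\KC$.
\end{theorem}

By \cite{wilkie}, the second statement covers networks with polynomial, $\tanh$ or softplus activations and softmax layers, trained with the square or cross-entropy loss, with or without weight decay. Our main result is the following.

\begin{theorem}[Stability and convergence]\label{thm:main}
Let $p$ be a local minimiser of $\ell$ at which $\lambda=2(1+\beta)/\eta$ is regular. There are $\epsilon,C>0$ with the following property. Let $(w_n)$ be an orbit of \eqref{eq:gd} with $r_0:=|w_{-1}-p|+|w_0-p|\leq\epsilon$, and suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\lm(p)\leq\lambda$, in which case put $\rho:=r_0$; or
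\item $\ell(w_n)\leq\ell(p)+\epsilon^2$ for all $n\geq0$, in which case put $\rho:=r_0+\sup_{n\geq0}(\ell(w_n)-\ell(p))_+^{1/2}$.
\end{enumerate}
Then $w_n$ converges to a local minimiser, and
\[
\sup_n|w_n-p|+\sum_{n\geq0}|\ell(w_n)-\ell(p)|\leq C\rho.
\]
Moreover, $p$ is Lyapunov stable for \eqref{eq:gd} if and only if $\lm(p)\leq\lambda$.
\end{theorem}

Note that if $\lm(p)=\lambda$ is regular, then $p$ is a limit of linearly unstable minimisers, and is stable nonetheless. As a simple singular example, let $\ell(X,Y)=\frac12\|XY-\mathrm{diag}(1,0)\|_F^2$ on pairs of $2\times2$ matrices. Two sheets of minimisers cross at $X=\mathrm{diag}(a,0)$, $Y=\mathrm{diag}(a^{-1},0)$, where $\lm=a^2+a^{-2}$. The generator of the symmetry $(X,Y)\mapsto(tX,t^{-1}Y)$ is neutral, and shows that this value is regular if $a^2\neq1$.

\begin{corollary}[Synthesis of Theorems \ref{thm:finite} and \ref{thm:main}]\label{cor:global}
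Fix a compact $\KC\subset\RB^d$ and $\beta\in[0,1)$. For all but finitely many $\eta>0$, the following hold.
\begin{enumerate}
\item A local minimiser $p\in\KC$ is Lyapunov stable if and only if $\eta\lm(p)\leq2(1+\beta)$. If an orbit converges to such a stable $p$, then all orbits with nearby initial data converge, and the limit is continuous at the given initial datum.
\item If $\ell$ has a global minimum value $\ell_*$, there is $\epsilon>0$ such that every orbit in $\KC$ with $\limsup_n\ell(w_n)<\ell_*+\epsilon$ converges to a global minimiser and satisfies $\sum_n(\ell(w_n)-\ell_*)<\infty$.
\end{enumerate}
\end{corollary}

Thus, however large the step size, convergence of the objective to its minimum forces convergence of the iterates, and no periodic or chaotic motion persists at arbitrarily small amplitude. The constants depend on $\eta$. We prove nothing about saddle points or exceptional thresholds. The latter include the critical step size at the flattest minimisers, so that our results complement those of \cite{macdonaldeos,macdonaldvidal}.

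The proof rests on an inequality which does not involve \eqref{eq:gd}. A \textbf{perturbed gradient sequence} consists of points $x_0,\dots,x_N$ and $y_0,\dots,y_{N-1}$, numbers $\alpha_n\geq0$ and vectors $e_n$ such that
\begin{equation}\label{eq:pgs}
x_{n+1}=x_n-\alpha_n\nabla\ell(y_n)+e_n.
\end{equation}
We write $\sigma_n:=|x_{n+1}-x_n|+|x_n-y_n|$, and interpret $0\log(1/0)$ as $0$.

\begin{theorem}[Approximate Fej\'er inequality]\label{thm:fejer}
Let $p$ be any local minimiser of $\ell$. There is $C>0$ such that, for all sufficiently small $r>0$ and with $L:=\log(1/r)$, every perturbed gradient sequence whose points lie within $r$ of $p$ satisfies
\begin{align*}
\tfrac12|x_N-p|^2+\sum_{n<N}\alpha_n\big(\ell(y_n)-\ell(p)\big)\leq{}&\tfrac12|x_0-p|^2+\sum_{n<N}(y_n-p)\cdot e_n\\
&+\frac{C}{\sqrt L}\Big(r^2+r\sum_{n<N}|e_n|\Big)+\frac CL\sum_{n<N}\sigma_n^2\log\frac1{\sigma_n}.
\end{align*}
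\end{theorem}

For convex $\ell$ this is the familiar estimate for the distance to a minimiser, with the second line replaced by $C\sum\sigma_n^2$. For analytic $\ell$, the quantity $(x-p)\cdot\nabla\ell(x)$ may be negative arbitrarily near $p$. The theorem says that its negative values cannot accumulate along a trajectory, no matter how long the trajectory is or how the errors are placed.

We remark on the origins of our technique. Lipschitz vector fields adapted to a singular set come from the stratification theory of Mostowski and Parusi\'nski \cite{mostowski,parusinski}, which Lai and Song \cite{laisong} have used to bound the diameter of subgradient sequences. We construct such fields instead from the finiteness principle of Fefferman and Shvartsman \cite{fs}, from whom we also borrow the use of Helly's theorem. Our estimates for path integrals follow Young \cite{young}. The use of midpoints and half-steps of an orbit is that of Regis and Chewi \cite{rod}, and the stabilising term is that of \cite{damian}. The steps particular to this paper are these:
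\begin{enumerate}
\item We bound a multiscale quadratic variation of a perturbed gradient sequence in terms of its summed objective values, errors and squared steps (Proposition \ref{prop:Q}). This takes the place of the bound on length in the small-step theory.
\item We construct a vector field which satisfies an approximate Euler identity for $\ell$ and is nearly a dilation at every scale (Proposition \ref{prop:radial}). It need not be a gradient, but its circulation along a perturbed gradient sequence is of lower order than the gain from the Euler identity.
\item We show that the midpoints of an orbit of \eqref{eq:gd} give a perturbed gradient sequence whose errors move it in a fixed neutral direction, so that their total size is bounded by the size of the neighbourhood (Proposition \ref{prop:budget}).
\end{enumerate}

\noindent\textbf{Structure of paper: }Section \ref{sec:setup} fixes notation, records the results we quote, and introduces admissible vector fields. Section \ref{sec:variation} proves Theorem \ref{thm:finite} and the quadratic variation bound. Section \ref{sec:fejer} proves Theorem \ref{thm:fejer}, and Section \ref{sec:dynamics} proves Theorem \ref{thm:main} and Corollary \ref{cor:global}. Three technical lemmas are deferred to Section \ref{sec:technical}.

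\section{Setup}\label{sec:setup}

\subsection{Notation}

The closed unit ball of $\RB^d$ is denoted $\BB$, and sums and multiples of sets are Minkowski sums and dilates. Positive constants $c,C$ may change from line to line. They may depend on the fixed data ($\ell$, $p$, $\eta$, $\beta$, and the ball $B$ and function $h$ below), but never on a path, an orbit, its length, or the radius $r$. A \emph{scale} is an integer power of $2$, and sums over $s$ run over scales. We put
\[
\varphi(t):=t\log(1/t),\qquad\Lambda(v):=v\log(1/|v|),
\]
where $v$ is a scalar or a vector, and both vanish at $0$. On $[0,1/e]$, the function $\varphi$ is increasing and concave, and satisfies $\varphi(t)\geq t$ and $\sum_{s\leq t}\varphi(s)\leq C\varphi(t)$.

Let $x$ be a Lipschitz path and $I=[t_0,t_1]$ an interval in its domain. Write $\Delta_I:=x(t_1)-x(t_0)$ and $D(I):=\diam x(I)$. We call $I$ an \emph{$s$-crossing} if $|\Delta_I|=s$ and $|x(t)-x(t_0)|\leq s$ on $I$. Any interval with $D(I)\geq s$ contains one. Let $\crs_s(I)$ be the largest number of non-overlapping $s$-crossings in $I$, and define
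\[
Q(I):=\sum_ss^2\crs_s(I).
\]
Then $Q$ is finite and superadditive, and $D(I)^2\leq4Q(I)$. The \emph{$s$-subdivision} of $I$ is obtained by cutting $I$ each time the path first reaches distance $s$ from its position at the previous cut. It consists of $s$-crossings and at most one further interval, on which the path stays within $s$ of its initial position. Given a scale $s_0$, the \emph{nested partitions} $\PC_s$, $s\leq s_0$, of $I$ are defined as follows: $\PC_{s_0}$ is the $s_0$-subdivision of $I$, and $\PC_s$ is obtained by taking the $s$-subdivision of each member of $\PC_{2s}$.

\subsection{Common framework}

Besides the theorems of Helly and John, we use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Lipschitz selection} \cite[Theorem 1.1]{fs}. Let $F$ assign a nonempty compact convex subset of $\RB^d$ to each point of a metric space. If the restriction of $F$ to each set of at most $k:=2^d$ points has a $\mu$-Lipschitz selection, then $F$ has a $\gamma\mu$-Lipschitz selection, where $\gamma\geq1$ depends only on $d$.
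\item\label{F2} \emph{Tameness} \cite{vdm}. Unless stated otherwise, \emph{definable} means globally subanalytic. Restrictions of $\ell$ and its derivatives to closed balls are definable, and first-order constructions preserve definability. Definable families of nonempty sets admit definable choice. The members of a definable family of subsets of $\RB$ are unions of boundedly many points and intervals. Definable functions of one variable are $C^1$ off a finite set and grow at most polynomially at infinity. The function $\ell$ has finitely many critical values on each closed ball.
\item\label{F3} \emph{Resolution of singularities} (Hironaka; apply \cite[Corollary 4.9]{bm} to a product). Given finitely many nonzero analytic functions $f$ on $\RB^m$, there is a proper surjective analytic map $\pi$ from an analytic manifold onto $\RB^m$ such that every point of the manifold has local coordinates in which each $f\circ\pi$ is a monomial times a nonvanishing analytic function.
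\item\label{F4} \emph{Gradient inequality} \cite{lojasiewicz}. Near any point $p$ one has $|\ell-\ell(p)|\leq C|\nabla\ell|$.
\end{enumerate}

Fix a closed ball $B$ of radius $1/10$, and let $h$ be $\ell$ minus a constant. A vector field $V:B\to\RB^d$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
|V(x)|\leq1,\qquad|V(x)-V(y)|\leq|x-y|,\qquad|V(x)\cdot\nabla h(x)|\leq|h(x)|
\end{equation}
for all $x,y\in B$. Let $E(x)$ be the set of values at $x$ of admissible fields. It is compact, convex and symmetric, and
\begin{equation}\label{eq:Elip}
E(y)\subset E(x)+|x-y|\BB.
\end{equation}
We measure its shape by the \emph{widths}
\[
a_i(x):=\min_{\dim W=i-1}\ \max_{u\in E(x)}\dist(u,W),\qquad1\leq i\leq d,
\]
where $W$ runs over linear subspaces. Their properties are collected in Lemma \ref{lem:widths}.

We also need a definable substitute for $E$. Given $y_0,\dots,y_k\in B$, call vectors $u_0,\dots,u_k$ admissible if \eqref{eq:admissible} holds at these points with $u_i$ in place of $V(y_i)$. Let $\Eh(x)$ be the set of $u$ such that every tuple with $y_0=x$ carries admissible vectors with $u_0=u$. This set is convex and symmetric, and its definition is first-order.

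\begin{lemma}\label{lem:EEhat}
For all $x\in B$ one has $E(x)\subset\Eh(x)\subset\gamma E(x)$.
\end{lemma}

\begin{proof}
The first inclusion is clear. Given $u\in\Eh(x)$, put $F(x):=\{u\}$ and $F(y):=\{v\in\BB:|v\cdot\nabla h(y)|\leq|h(y)|\}$ for $y\neq x$. By \ref{F1}, $F$ has a $\gamma$-Lipschitz selection $V$, and $V/\gamma$ is admissible.
\end{proof}

\section{Tangency and quadratic variation}\label{sec:variation}

We first show that admissible fields are plentiful: every definable curve is somewhere tangent to one, with uniform bounds.

\begin{proposition}[Tangency]\label{prop:tangent}
For every definable family of maps $y:[0,1]\to B$ there is $M\geq1$ such that each member is differentiable at some $z\in(0,1)$ with
\[
y'(z)\in M\Eh(y(z)),\qquad|y'(z)|\leq M\diam y([0,1]).
\]
\end{proposition}

\begin{proof}
Suppose not. For each $M\geq1$, definably choose a member $y_0(M,\cdot)$ for which the conclusion fails. Its image has diameter $D(M)>0$. At each $z$ where $y_0$ is differentiable and $y_0'/M\notin\Eh(y_0)$, definably choose points $y_1,\dots,y_k$ witnessing this fact. Elsewhere put $y_i:=y_0$. Consider the following finitely many definable functions of $(M,z)$, where superscripts denote coordinates:
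\[
h(y_i),\qquad y_i^l-y_j^l,\qquad2+y_i^l-y_0^l(M,0),\qquad2D(M)+y_0^l-y_0^l(M,0).
\]
Wherever all the $y_i$ are differentiable in $z$, either $|y_0'|>MD(M)$ or the vectors $y_i'/M$ are not admissible. In either case some function $f$ of the list satisfies $|\partial_zf|>cM|f|$, with $c=1/(3\sqrt d)$.

Zeros of $f$ at which this inequality holds are isolated. Hence by \ref{F2} there is $\epsilon>0$ such that, for each $M$, a single $f$ is $C^1$, is nonvanishing and satisfies the inequality on a closed interval of length $\epsilon$. The values of $|f|$ at the two endpoints differ by a factor of at least $e^{c\epsilon M}$. Choosing $f$ and the interval definably makes this factor a definable function of $M$, which contradicts polynomial growth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Cover $\KC$ by the interiors of finitely many balls $B$. Since $\ell$ has finitely many critical values on each, it suffices to consider local minimisers $p$ in the interior of one ball $B$ with $h(p)=0$, for one choice of $h$. Multiplying vector fields by a cutoff function shows that the neutral vectors at $p$ form the span of $E(p)$, which is the span of $\Eh(p)$. The set of pairs $(\lambda,p)$ with $\lambda$ exceptional at such a $p$ is therefore definable.

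Suppose that infinitely many $\lambda$ occur. By \ref{F2}, on some nondegenerate compact interval there is a definable $C^1$ curve $p(\lambda)$, with $\lambda$ exceptional at $p(\lambda)$, such that $\ker(\lambda I-\nabla^2\ell(p(\lambda)))$ has constant dimension and a $C^1$ basis. Let $\zeta(\lambda)$ be any $C^1$ section of this kernel. Differentiating $\nabla^2\ell(p(\lambda))\zeta=\lambda\zeta$ and pairing with $\zeta$ gives
\[
\nabla^3\ell(p(\lambda))[p'(\lambda),\zeta,\zeta]=|\zeta|^2.
\]
By Proposition \ref{prop:tangent}, $p'(\lambda)$ is neutral for some $\lambda$. This $\lambda$ is then regular at $p(\lambda)$, a contradiction.

It follows that only countably many numbers are exceptional anywhere in $\RB^d$. If $\ell$ is definable in an o-minimal structure, then so is the set of these numbers: the neutral vectors at $p$ form the span of $\Eh(p)$, computed with $B$ centred at $p$ and $h=\ell-\ell(p)$, and this is a first-order description. A countable set definable in an o-minimal structure is finite.
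\end{proof}

The next lemma transfers Proposition \ref{prop:tangent} to paths which need not be definable.

\begin{lemma}\label{lem:crossing}
There is $c_0>0$ such that, for every $s$-crossing $J$ of a Lipschitz path $x$ in $B$, there are $y\in x(J)$ and $u\in E(y)$ with $|u|\leq s$ and $u\cdot\Delta_J\geq c_0s^2$.
\end{lemma}

\begin{proof}
Given $o\in B$, $v\neq0$ and $b>0$, call $y\in B$ \emph{good} if some $u\in\Eh(y)$ has $|u|\leq|v|$ and $u\cdot v\geq b|v|^2$. Consider the slices
\[
S_z:=\{y\in B:|y-o|\leq|v|,\ (y-o)\cdot v=z|v|^2\},\qquad z\in[0,1].
\]
Let $A$ be the definable set of triples $(o,v,b)$ for which every slice contains a point that is not good, and definably choose such points $y(z)$. Proposition \ref{prop:tangent} gives one constant $M$ for this family of maps. At the parameter $z$ which it supplies, $u:=y'(z)/(2M)$ lies in $\Eh(y(z))$ and satisfies $|u|\leq|v|$ and $u\cdot v=|v|^2/(2M)$. Hence no triple with $b=1/(2M)$ belongs to $A$.

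For this $b$, with $o$ the initial position of the crossing and $v=\Delta_J$, some slice therefore contains only good points. The set $x(J)$ meets every slice. Lemma \ref{lem:EEhat} now gives the claim with $c_0=1/(2M\gamma)$.
\end{proof}

We say that measures $\tau,\kappa$ with integrable densities $\dot\tau,\dot\kappa\geq0$ \emph{control} a Lipschitz path $x$ in $B$ if, for every admissible $V$,
\[
|V(x)\cdot\dot x|\leq\dot\tau+|V(x)|\dot\kappa\qquad\text{almost everywhere}.
\]
Suppose that this holds, and that $u\in\theta E(y)$ for some $\theta\geq0$ and $y\in x(I)$. Write $u=\theta V(y)$ with $V$ admissible, so that $\theta|V|\leq|u|+\theta D(I)$ on $x(I)$. Lemma \ref{lem:young} then gives
\begin{equation}\label{eq:test}
|u\cdot\Delta_I|\leq\theta\big(\tau(I)+D(I)\kappa(I)+6Q(I)\big)+|u|\kappa(I).
\end{equation}

\begin{proposition}[Quadratic variation]\label{prop:Q}
If $\tau,\kappa$ control a Lipschitz path in $B$, then for every interval $I$,
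\[
Q(I)\leq C\big(\tau(I)+D(I)\kappa(I)\big).
\]
\end{proposition}

\begin{proof}
Define the weights
\[
\omega_s(y):=\sum_{i:\,a_i(y)>0}\min\{s/a_i(y),\,a_i(y)/s\}.
\]
They satisfy $\sum_s\omega_s\leq4d$, and $\omega_{s'}\leq(s/s')\omega_s$ for $s'\leq s$. Constants $\epsilon\in(0,1)$ and $M\geq2$ will be chosen below, in that order. Put $a_0:=\infty$, and say that $I$ \emph{has rank $m$} if $a_m\geq MD(I)$ on $x(I)$. This property passes to subintervals, and every interval has rank $0$. We prove by downward induction on $m=d,\dots,0$ that there is $C_m$ with
\begin{align}
Q(I)&\leq C_m\big(\tau(I)+D(I)\kappa(I)\big)&&\text{for all intervals $I$ of rank $m$},\label{eq:Am}\\
s^2&\leq C_m\Big(\int_J\omega_s(x)\,d\tau+s\kappa(J)\Big)&&\text{for all $s$-crossings $J$ of rank $m$}.\label{eq:Bm}
\end{align}
Let $J$ be an $s$-crossing of rank $m$, so that $s\leq D(J)\leq2s$. There are two cases.

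\vspace{2mm}

\noindent\textbf{Case 1: }$m<d$ and $a_{m+1}(x(t))\geq\epsilon s$ for some $t\in J$. Let $s'$ be the largest scale not exceeding $\epsilon s/(3M)$. Moving forwards or backwards from $t$ within $J$, the path reaches distance $s'$ from $x(t)$. Stopping when it first does so, we find an $s'$-crossing $J'\subset J$ with $x(J')\subset x(t)+s'\BB$. Since widths are $1$-Lipschitz, $a_{m+1}\geq\epsilon s-s'\geq2Ms'$ on $x(J')$, so $J'$ has rank $m+1$. As $s/s'\leq6M/\epsilon$, the inductive hypothesis for $J'$ gives \eqref{eq:Bm} for $J$ with some constant $C'$.

\vspace{2mm}

\noindent\textbf{Case 2: }$m=d$, or $a_{m+1}<\epsilon s$ on $x(J)$. Take $y,u$ from Lemma \ref{lem:crossing}, and let $P=P_{y,\epsilon s}$ be the projection of Lemma \ref{lem:widths}. Since $|u-Pu|\leq C\epsilon s$, we may fix $\epsilon$ so that $Pu\cdot\Delta_J\geq c_0s^2/2$. The widths at $y$ which are at least $\epsilon s$ are exactly the first $m$. Hence $m\geq1$ and $Pu\in(Cs/a_m(y))E(y)$. Since $|Pu|\leq s\leq a_m(y)$, \eqref{eq:test} gives
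\begin{equation}\label{eq:case2}
s^2\leq C''\Big(\frac{s}{a_m(y)}\big(\tau(J)+Q(J)\big)+s\kappa(J)\Big),
\end{equation}
where $C''$ is independent of $M$ and $m$. Fix $M\geq4C''$.

\vspace{2mm}

\noindent\textbf{Summation: }Let $I$ have rank $m$. For each $s\leq D(I)$, choose $\crs_s(I)$ non-overlapping $s$-crossings in $I$, and apply to each the estimate of its case. Using $a_m(y)\geq MD(I)$, superadditivity, and $\sum_{s\leq D(I)}s\leq2D(I)$, one obtains
\[
Q(I)\leq\frac{2C''}{M}\big(\tau(I)+Q(I)\big)+4dC'\tau(I)+2(C'+C'')D(I)\kappa(I).
\]
Since $Q(I)<\infty$, this proves \eqref{eq:Am}. It remains to prove \eqref{eq:Bm} in Case 2. There one has $s\leq a_m\leq2a_m(y)$ on $x(J)$, so that $s/a_m(y)\leq2\omega_s$ on $x(J)$. Inserting \eqref{eq:Am} for $J$ into \eqref{eq:case2} therefore gives \eqref{eq:Bm}, after enlarging $C_m$. The proposition is \eqref{eq:Am} with $m=0$.
\end{proof}

Given a perturbed gradient sequence in $B$, let $x(t)$ be the piecewise linear path with $x(n)=x_n$. On $[n,n+1]$ one has $|x(t)-y_n|\leq\sigma_n$ and $|\dot x|\leq\sigma_n$. Comparing $V(x(t))$ with $V(y_n)$ and using \eqref{eq:pgs}, one sees that this path is controlled by
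\begin{equation}\label{eq:controls}
\dot\tau=\alpha_n|h(y_n)|+\sigma_n^2+\sigma_n|e_n|,\qquad\dot\kappa=|e_n|\qquad\text{on }[n,n+1].
\end{equation}

\begin{corollary}\label{cor:Q}
If a perturbed gradient sequence lies in a ball of radius $r$ contained in $B$, then
\[
Q([0,N])\leq C\sum_{n<N}\big(\alpha_n|h(y_n)|+\sigma_n^2+r|e_n|\big).
\]
If the sequence is infinite and this series converges, then $x_n$ converges.
\end{corollary}

\begin{proof}
The bound follows from Proposition \ref{prop:Q} and $\sigma_n\leq4r$. Applied to tails, together with $D^2\leq4Q$, it shows that $(x_n)$ is Cauchy.
\end{proof}

\section{The approximate Fej\'er inequality}\label{sec:fejer}

From now on $p$ is a local minimiser, $B$ is centred at $p$, and $h=\ell-\ell(p)$. If $h$ were homogeneous about $p$, Theorem \ref{thm:fejer} would follow from Euler's identity for the field $x-p$. The following field is its replacement.

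\begin{proposition}[Radial field]\label{prop:radial}
There is $\xi:B\to\RB^d$ such that, for all $x,y\in B$,
\begin{enumerate}[label=(\roman*)]
\item $|\xi(x)-\Lambda(x-p)|\leq C|x-p|$;
\item $|\xi(x)\cdot\nabla h(x)-\Lambda(h(x))|\leq C|h(x)|$;
\item $|\xi(y)-\xi(x)|\leq C\varphi(|y-x|)$;
\item $\xi(y)-\xi(x)-\Lambda(y-x)\in C\big(E(x)+|y-x|\BB\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C_*$ be the constant of Lemma \ref{lem:euler} for tuples of $k(dk+2)$ points. Call a family of vectors on a tuple \emph{radial} if it satisfies \eqref{eq:euler} with this constant. This is a compact convex condition, inherited by subtuples.

For a tuple $Y$ of $m\leq k$ points, let $\Gamma(Y)\subset(\RB^d)^m$ be the set of families on $Y$ which extend to a radial family on $(Y,S)$ for every $k$-tuple $S$. It is an intersection of compact convex sets, one for each $S$. Any $dm+1$ of these have a common point, by Lemma \ref{lem:euler} applied to $Y$ together with the corresponding tuples. By Helly's theorem, $\Gamma(Y)\neq\emptyset$.

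If $(\xi_i)\in\Gamma(Y)$, then $\xi_i\in\Gamma(y_i)$ and $|\xi_i-\xi_j|\leq(1+C_*)\varphi(|y_i-y_j|)$. We may therefore apply \ref{F1} to $x\mapsto\Gamma(x)$, with the metric $\varphi(|x-y|)$ on $B$. This gives a selection $\xi(x)\in\Gamma(x)$ satisfying (iii). Properties (i) and (ii) hold for every element of $\Gamma(x)$.

The difference of two radial families, divided by $2C_*$, is admissible. Hence
\[
\Gamma(x)-\Gamma(x)\subset2C_*\Eh(x)\subset2C_*\gamma E(x).
\]
Now choose $(\xi',\xi'')\in\Gamma(x,y)$. Then $\xi(x)-\xi'\in CE(x)$, $\xi(y)-\xi''\in CE(y)$ and $|\xi''-\xi'-\Lambda(y-x)|\leq C_*|y-x|$. With \eqref{eq:Elip}, this proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fejer}]
Take $r$ so small that $0\leq h\leq r^{3/2}$ on $p+r\BB$. By (i) and the bound $t\log(r/t)\leq r$,
\begin{equation}\label{eq:xitop}
\xi(x)=L(x-p)+O(r)\qquad\text{on }p+r\BB.
\end{equation}
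Write $h_n:=h(y_n)$, and define
\[
H_j:=\sum_{n:\,h_n>0}\alpha_nh_n\log^j(1/h_n),\qquad K:=\sum_n|e_n|,\qquad S:=\sum_n\sigma_n\varphi(\sigma_n).
\]
Let $x(t)$ be the piecewise linear path and $Q:=Q([0,N])$. Since $\sigma_n\leq4r$, Corollary \ref{cor:Q} gives
\begin{equation}\label{eq:sqrtLQ}
\sqrt L\,Q\leq C\big(H_{1/2}+S+\sqrt L\,rK\big).
\end{equation}
We compute $\int\xi\cdot dx$ in two ways: first step by step, and then scale by scale.

\vspace{2mm}

\noindent\textbf{Summing over steps: }By (iii), replacing $\xi(x(t))$ with $\xi(y_n)$ on $[n,n+1]$ costs $O(S)$ in total. Thus \eqref{eq:pgs}, (ii) and \eqref{eq:xitop} give
\begin{equation}\label{eq:steps}
\int\xi\cdot dx=-H_1+L\sum_n(y_n-p)\cdot e_n+O(H_0+rK+S).
\end{equation}

\vspace{2mm}

\noindent\textbf{The top scale: }Let $s_0$ be the largest scale not exceeding $r/\sqrt L$, and let $\PC_s$ be the nested partitions of $[0,N]$. For a vector field $X$ and an interval $J$, let $X_J$ be the mean of $X(x(t))$ over the two endpoints of $J$. Define the trapezoid sums
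\[
T_s:=\sum_{J\in\PC_s}\xi_J\cdot\Delta_J.
\]
Since $\xi$ is continuous and the path has finite length, $T_s\to\int\xi\cdot dx$ as $s\to0$. The trapezoid rule is exact for the gradient of a quadratic function, and $\PC_{s_0}$ has at most $Q/s_0^2+1$ members. Hence \eqref{eq:xitop} gives
\begin{equation}\label{eq:top}
T_{s_0}=\tfrac L2\big(|x_N-p|^2-|x_0-p|^2\big)+O\big(\sqrt L\,Q+r^2\big).
\end{equation}

\vspace{2mm}

\noindent\textbf{Passing from one scale to the next: }Fix $s<s_0$. Let $I\in\PC_{2s}$ have initial position $z$, and put
\[
X(x):=\xi(x)-\xi(z)-\log(1/s)(x-z).
\]
On $x(I)$ one has $|x-z|\leq2s$, so $|\Lambda(x-z)-\log(1/s)(x-z)|\leq2s$. By (iii) and (iv), $|X|\leq C\varphi(s)$ and $X\in C(E(z)+s\BB)$ on $x(I)$. Since $\xi-X$ is the gradient of a quadratic function, the contribution of $I$ to $T_s-T_{2s}$ is
\[
\sum_{J\in\PC_s,\ J\subset I}u_J\cdot\Delta_J,\qquad u_J:=X_J-X_I.
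\]
Only those $I$ which are actually cut contribute, and together they contain at most $2\crs_s([0,N])$ intervals $J$. Let $z_J$ be the initial position of such a $J$. By \eqref{eq:Elip}, $u_J\in C(E(z_J)+s\BB)$, and also $|u_J|\leq C\varphi(s)$. Lemma \ref{lem:widths}, with $P=P_{z_J,4s}$, therefore gives
\[
|u_J-Pu_J|\leq Cs,\qquad Pu_J\in C\theta_JE(z_J),\qquad\theta_J:=\min\{1,\varphi(s)/a(z_J,4s)\}.
\]
The vectors $u_J-Pu_J$ contribute $O(s^2\crs_s([0,N]))$ in total.

To estimate the contribution of $Pu_J$, we regard steps with $\sigma_n>s$ as consisting entirely of error. Define $\tau_s,\kappa_s$ on $[n,n+1]$ by \eqref{eq:controls} if $\sigma_n\leq s$, and by $\dot\tau_s=0$, $\dot\kappa_s=\sigma_n$ otherwise. These measures also control the path, so \eqref{eq:test} and Proposition \ref{prop:Q} give
\[
|Pu_J\cdot\Delta_J|\leq C\theta_J\tau_s(J)+C\varphi(s)\kappa_s(J).
\]
If $\sigma_n\leq s$ and $[n,n+1]$ meets $J$, then $|y_n-z_J|\leq2s$. A width $a_i(z_J)\geq4s$ then satisfies $s\leq a_i(y_n)\leq2a_i(z_J)$. Consequently $\theta_J\leq2\vartheta_s(y_n)$, where
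\[
\vartheta_s(y):=\sum_{i:\,a_i(y)\geq s}\min\{1,\varphi(s)/a_i(y)\}.
\]
Summing over $J$, and using $\theta_J\leq1$ and $\sigma_n|e_n|\leq\varphi(s)|e_n|$ for $\sigma_n\leq s$, we find
\begin{equation}\label{eq:onescale}
|T_s-T_{2s}|\leq C\Big(s^2\crs_s([0,N])+\sum_n\vartheta_s(y_n)\alpha_nh_n+\sum_{\sigma_n\leq s}\sigma_n^2+\varphi(s)\sum_{\sigma_n>s}\sigma_n+\varphi(s)K\Big).
\end{equation}

\vspace{2mm}

\noindent\textbf{Summing over scales: }For $0<a\leq1$,
\[
\sum_{s\leq a}\min\{1,\varphi(s)/a\}\leq\sum_{s\leq a}\sqrt{\varphi(s)/a}\leq C\sqrt{1+\log(1/a)}.
\]
Every width at $y_n$ is at least $ch_n$, so $\sum_s\vartheta_s(y_n)\leq C\log^{1/2}(1/h_n)$ whenever $h_n>0$. The third and fourth terms of \eqref{eq:onescale} each sum over $s<s_0$ to $O(S)$. The last sums to $O(\varphi(s_0)K)=O(\sqrt L\,rK)$. Therefore
\[
\Big|\int\xi\cdot dx-T_{s_0}\Big|\leq C\big(Q+H_{1/2}+S+\sqrt L\,rK\big).
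\]
Combining this with \eqref{eq:sqrtLQ}, \eqref{eq:steps} and \eqref{eq:top} yields
\[
\tfrac L2\big(|x_N-p|^2-|x_0-p|^2\big)+H_1-CH_{1/2}\leq L\sum_n(y_n-p)\cdot e_n+C\big(r^2+\sqrt L\,rK+S\big).
\]
Since $\log(1/h_n)\geq3L/2$, one has $H_1-CH_{1/2}\geq LH_0$ for small $r$. Dividing by $L$ completes the proof.
\end{proof}

\section{Stability and convergence theorems}\label{sec:dynamics}

Throughout this section, $N\geq1$ and $w_{-1},\dots,w_{N+1}$ is a segment of an orbit of \eqref{eq:gd} contained in $p+r\BB$. Here $0<r\leq r_*$, where the constant $r_*$ will be decreased finitely many times, and $L=\log(1/r)$. Define the half-steps, the midpoints, and the increments of the midpoints by
\[
\delta_n:=\tfrac12(w_{n+1}-w_n),\qquad m_n:=\tfrac12(w_{n+1}+w_n),\qquad v_n:=m_{n+1}-m_n=\delta_n+\delta_{n+1},
\]
and put $\nu_n:=|v_n|+|v_{n-1}|$. With all sums taken over $0\leq n<N$, we shall estimate
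\[
G:=\sum|\delta_n|^2,\qquad W:=\sum\nu_n^2,\qquad H:=\sum h(m_n).
\]
The iteration reads
\begin{equation}\label{eq:delta}
\delta_n-\beta\delta_{n-1}=-\tfrac\eta2\nabla\ell(w_n).
\end{equation}
Take the sum and the difference of this identity at $n+1$ and at $n$, and expand $\nabla\ell(m_n\pm\delta_n)$ about $m_n$. This gives
\begin{align}
v_n-\beta v_{n-1}&=-\eta\nabla\ell(m_n)+e_n,\qquad e_n=-\tfrac\eta2\nabla^3\ell(m_n)[\delta_n,\delta_n]+O(|\delta_n|^4),\label{eq:sum}\\
v_n+\beta v_{n-1}&=\eta\big(\lambda I-\nabla^2\ell(m_n)\big)\delta_n+O(|\delta_n|^3).\label{eq:diff}
\end{align}
We shall also use the identities
\begin{equation}\label{eq:polar}
2v_n\cdot\delta_n=|v_n|^2+|\delta_n|^2-|\delta_{n+1}|^2,\qquad2v_{n-1}\cdot\delta_n=|v_{n-1}|^2+|\delta_n|^2-|\delta_{n-1}|^2.
\end{equation}
Finally, $\mu:=\lm(p)+Cr$ bounds $\|\nabla^2\ell\|$ on $p+2r\BB$. For $w\in p+r\BB$, the point $w-\nabla h(w)/\mu$ lies in $p+2r\BB$, where $h\geq0$. Taylor's theorem thus gives
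\begin{equation}\label{eq:selfbound}
|\nabla h(w)|^2\leq2\big(\lm(p)+Cr\big)h(w).
\end{equation}

Our first estimate shows that the midpoints take short steps, even when the orbit itself does not. Put $b_n:=\nabla^3\ell(m_n)[\delta_n,\delta_n,\delta_n]$, and define the energy
\[
U_n:=\eta h(w_n)-|\delta_n|^2-\beta|\delta_{n-1}|^2+\tfrac{1+\beta}2|v_{n-1}|^2-\tfrac\eta3b_n,\qquad0\leq n\leq N.
\]
Clearly $|U_n|\leq Cr^2$. Substituting \eqref{eq:delta} and completing the square gives the alternative form
\begin{equation}\label{eq:Ualt}
U_n=\eta\Big(h(w_n)-\frac{|\nabla h(w_n)|^2}{2\lambda}\Big)+\Big(\frac{1-\beta}2+\frac{\beta^2}{1+\beta}\Big)|v_{n-1}|^2-\frac\eta3b_n.
\end{equation}

\begin{proposition}[Energy estimates]\label{prop:energy}
One has
\[
W\leq C\big((U_0-U_N)_++r^2G\big),\qquad\sum\nu_n^{7/4}\leq C(r+G).
\]
\end{proposition}

\begin{proof}
By Taylor expansion about $m_n$ and \eqref{eq:sum},
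\begin{align*}
\eta\big(h(w_{n+1})-h(w_n)\big)&=2\eta\nabla\ell(m_n)\cdot\delta_n+\tfrac\eta3b_n+O(|\delta_n|^5)\\
&=-2(v_n-\beta v_{n-1})\cdot\delta_n-\tfrac{2\eta}3b_n+O(|\delta_n|^5).
\end{align*}
With \eqref{eq:polar}, this becomes
\[
U_{n+1}-U_n=-\tfrac{1-\beta}2\big(|v_n|^2+|v_{n-1}|^2\big)-\tfrac\eta3(b_n+b_{n+1})+O(|\delta_n|^5).
\]
Since $\delta_{n+1}=v_n-\delta_n$ and $m_{n+1}=m_n+v_n$, one has $b_n+b_{n+1}=O(|v_n||\delta_n|^2+|v_n|^3)$. For small $r$ there are therefore constants $c_1,C_1$ such that
\begin{equation}\label{eq:descent}
U_{n+1}-U_n\leq-c_1\nu_n^2+C_1|\delta_n|^4.
\end{equation}
Summing gives the first estimate. For the second, let $\psi(t):=\mathrm{sign}(t)|t|^{1/2}$. We claim that
\begin{equation}\label{eq:psi}
\psi(U_{n+1})-\psi(U_n)\leq-c\nu_n^{7/4}+C|\delta_n|^2.
\end{equation}
If $c_1\nu_n^2\leq2C_1|\delta_n|^4$, then $\nu_n^{7/4}\leq C|\delta_n|^2$, and \eqref{eq:psi} follows from \eqref{eq:descent} because $\psi$ is increasing and $\frac12$-H\"older. Otherwise $U_{n+1}-U_n\leq-c_1\nu_n^2/2$, and $\delta_{n-1},\delta_n,\delta_{n+1}$ are all $O(\nu_n^{1/2})$. By \eqref{eq:delta} and \ref{F4}, so are $h(w_n)$ and $h(w_{n+1})$, and hence so are $U_n$ and $U_{n+1}$. Thus $\psi'\geq c\nu_n^{-1/4}$ between $U_{n+1}$ and $U_n$, which again gives \eqref{eq:psi}. Now sum \eqref{eq:psi} and use $|\psi(U_n)|\leq Cr$.
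\end{proof}

Define $x_n:=m_n+\frac\beta{1-\beta}v_{n-1}$ and $y_n:=m_n$. By \eqref{eq:sum},
\begin{equation}\label{eq:xn}
(1-\beta)(x_{n+1}-x_n)=-\eta\nabla\ell(m_n)+e_n.
\end{equation}
This is a perturbed gradient sequence in $p+Cr\BB$, with $\alpha_n=\eta/(1-\beta)$, errors $e_n/(1-\beta)=O(|\delta_n|^2)$, and $\sigma_n\leq C\nu_n$. Separating the terms with $\sigma_n<r^{24}$, for which $\sigma_n^{1/4}\log(1/\sigma_n)\leq Cr^3$, Proposition \ref{prop:energy} gives
\[
\sum\sigma_n^2\log(1/\sigma_n)\leq CLW+Cr^3(r+G).
\]
Theorem \ref{thm:fejer} therefore yields
\begin{equation}\label{eq:fejerorbit}
\tfrac{1-\beta}2\big(|x_N-p|^2-|x_0-p|^2\big)+\eta H\leq\sum(m_n-p)\cdot e_n+CW+\frac C{\sqrt L}(r^2+rG).
\end{equation}
The next proposition is the only place where we use the definition of regularity.

\begin{proposition}[Total oscillation]\label{prop:budget}
If $\lambda$ is regular at $p$, then $G\leq Cr$, $H+W\leq Cr^2$ and $\sum h(w_n)\leq Cr$.
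\end{proposition}

\begin{proof}
Let $Q:=Q([0,N])$ for the piecewise linear path through the $x_n$. Since $|(m_n-p)\cdot e_n|\leq Cr|\delta_n|^2$, Proposition \ref{prop:energy}, \eqref{eq:fejerorbit} and Corollary \ref{cor:Q} bound $W$, $H$ and $Q$ in turn, giving
\begin{equation}\label{eq:crude}
W+H+Q\leq C(r^2+rG).
\end{equation}
Put $A:=\lambda I-\nabla^2\ell(p)$. By \eqref{eq:diff},
\begin{equation}\label{eq:Adelta}
|A\delta_n|\leq C(\nu_n+r|\delta_n|).
\end{equation}
Cutting off and rescaling the field of Definition \ref{def:regular}, we obtain an admissible $V$ such that $\nabla^3\ell(p)[V(p),\cdot,\cdot]$ is positive definite on $\ker A$. Hence
\[
\nabla^3\ell(p)[V(p),\zeta,\zeta]\geq c|\zeta|^2-C|A\zeta|^2,\qquad\zeta\in\RB^d.
\]
By \eqref{eq:sum} and \eqref{eq:Adelta}, it follows that $V(m_n)\cdot e_n\leq-c|\delta_n|^2+C\nu_n^2$ for small $r$. Pairing \eqref{eq:xn} with $V(m_n)$ and summing gives
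\[
cG\leq-(1-\beta)\sum V(m_n)\cdot(x_{n+1}-x_n)+C(H+W).
\]
The sum on the right is $\int V\cdot dx+O(W)$. By Lemma \ref{lem:young}, this integral is $V(x_0)\cdot(x_N-x_0)+O(Q)=O(r+Q)$. With \eqref{eq:crude} we get $G\leq Cr+CrG$, and so $G\leq Cr$ for small $r$. The second bound now follows from \eqref{eq:crude}. The third follows because $h(w_n)\leq C(h(m_n)+|\delta_n|^2)$ by \eqref{eq:selfbound}.
\end{proof}

We now return to \eqref{eq:fejerorbit}, and observe that the sum on its right telescopes to leading order.

\begin{proposition}[Confinement]\label{prop:confine}
If $\lambda$ is regular at $p$, then every orbit segment in $p+r_*\BB$ satisfies
\[
\max_{-1\leq n\leq N+1}|w_n-p|^2\leq C\Big(r_0^2+\big(\lm(p)-\lambda\big)_+\max_{0\leq n\leq N}h(w_n)\Big).
\]
\end{proposition}

\begin{proof}
Let $r^2$ be the maximum on the left, which we may assume to be positive. Since $\nabla^3\ell(m_n)[m_n-p,\cdot,\cdot]=\nabla^2\ell(m_n)-\nabla^2\ell(p)+O(r^2)$, one has
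\[
(m_n-p)\cdot e_n=\tfrac\eta2\,\delta_n\cdot\big(\lambda I-\nabla^2\ell(m_n)\big)\delta_n-\tfrac\eta2\,\delta_n\cdot A\delta_n+O(r^2|\delta_n|^2).
\]
As $A$ is symmetric, $|\delta_n\cdot A\delta_n|\leq C|A\delta_n|^2$, which is bounded by \eqref{eq:Adelta}. By \eqref{eq:diff}, the first term is $\frac12(v_n+\beta v_{n-1})\cdot\delta_n+O(|\delta_n|^4)$. Setting $Z_n:=|\delta_n|^2-\beta|\delta_{n-1}|^2$ and using \eqref{eq:polar}, we obtain
\[
(m_n-p)\cdot e_n=\tfrac14(Z_n-Z_{n+1})+O(\nu_n^2+r^2|\delta_n|^2).
\]
Insert this into \eqref{eq:fejerorbit}. Since $G\leq Cr$ and $|w_1-p|\leq Cr_0$, the result is
\[
\tfrac{1-\beta}2|x_N-p|^2+\tfrac14Z_N\leq C\big(r_0^2+W+r^2/\sqrt L\big).
\]
Now $Z_N\geq\frac{1-\beta}2|\delta_N|^2-C|v_{N-1}|^2$, $|v_{N-1}|^2\leq W$, and $w_{N+1}=x_N+\delta_N-\frac\beta{1-\beta}v_{N-1}$. Bounding $W$ by Proposition \ref{prop:energy}, with $U_0\leq Cr_0^2$, therefore gives
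\[
|w_{N+1}-p|^2\leq C\big(r_0^2+(-U_N)_++r^2/\sqrt L\big).
\]
By \eqref{eq:Ualt} and \eqref{eq:selfbound}, $(-U_N)_+\leq C(\lm(p)-\lambda)_+h(w_N)+Cr^3$. Hence, if $r_*$ is small,
\[
|w_{N+1}-p|^2\leq C\big(r_0^2+(\lm(p)-\lambda)_+h(w_N)\big)+\tfrac12r^2.
\]
The same estimate, with the same $r$, applies to every shorter initial segment, while $w_{-1},w_0,w_1$ lie within $Cr_0$ of $p$. Taking the maximum and absorbing $r^2/2$ proves the claim.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both cases $\rho\leq2\epsilon$, and we may assume $\rho>0$. By Proposition \ref{prop:confine}, there is $C_2$ such that any initial segment of the orbit which lies in $p+r_*\BB$ in fact lies in $p+C_2\rho\BB$. By \eqref{eq:gd}, the next iterate then lies in $p+C_3\rho\BB$ for some $C_3\geq1$. If $2C_3\epsilon\leq r_*$, induction shows that the whole orbit lies in $p+C_2\rho\BB$.

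Proposition \ref{prop:budget} now applies for every $N$, with $r=\sup_n|w_n-p|$. It gives $\sum_{n\geq0}h(w_n)\leq C\rho$, and shows that $G$, $H$ and $W$ remain bounded as $N\to\infty$. By Corollary \ref{cor:Q}, $x_n$ converges. Since $\delta_n\to0$, the orbit $w_n$ converges to the same point. This point is a zero of $h$ near which $h\geq0$, and so is a local minimiser.

Case (a) shows that $p$ is Lyapunov stable if $\lm(p)\leq\lambda$. If $\lm(p)>\lambda$, the polynomial $z^2-(1+\beta-\eta\lm(p))z+\beta$ is negative at $z=-1$. The linearisation of \eqref{eq:gd} then has an eigenvalue less than $-1$, so $p$ is unstable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
By Theorem \ref{thm:finite}, for all but finitely many $\eta$ the threshold is regular at every local minimiser in $\KC$. The first statement follows from Theorem \ref{thm:main} and the continuous dependence of any finite orbit segment on its initial data.

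For the second, let $\epsilon_p$ be the constant of Theorem \ref{thm:main} at $p$. Cover the compact set of global minimisers in $\KC$ by finitely many open balls, centred at such minimisers $p$ and of radii $\epsilon_p/4$. For small $\epsilon$, the set $\{w\in\KC:\ell(w)<\ell_*+\epsilon\}$ lies in the union of these balls, and $\nabla\ell$ is uniformly small on it. By \eqref{eq:gd},
\[
\limsup_n|w_n-w_{n-1}|\leq\frac\eta{1-\beta}\limsup_n|\nabla\ell(w_n)|.
\]
If $\epsilon$ is small enough, a tail of the orbit therefore satisfies hypothesis (b) of Theorem \ref{thm:main} at one of the finitely many centres.
\end{proof}

\section{Technical lemmas}\label{sec:technical}

The first lemma separates the long directions of $E(x)$ from the short ones. For $t>0$, let $a(x,t)$ be the smallest of the widths $a_i(x)$ which are at least $t$, with $a(x,t):=\infty$ if there are none.

\begin{lemma}\label{lem:widths}
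The widths are $1$-Lipschitz on $B$ and satisfy $1\geq a_1\geq\dots\geq a_d\geq c|h|$. For each $x\in B$ and $t>0$, there is an orthogonal projection $P=P_{x,t}$ such that
\begin{enumerate}
\item $Pu\in CE(x)$ and $|u-Pu|\leq Ct$ for all $u\in E(x)$;
\item $Pu\in\big(C|u|/a(x,t)\big)E(x)$ for all $u\in\RB^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lipschitz property follows from \eqref{eq:Elip}, and the ordering is clear. Let $c^{-1}:=2\max_B(|h|+|\nabla h|)$. For any unit vector $f$, the field $y\mapsto(c|h(x)|-|y-x|)_+f$ is admissible, since $|h(y)|\geq|h(x)|/2$ on its support. Thus $E(x)\supset c|h(x)|\BB$, which gives the lower bound.

John's theorem, applied in the span of $E(x)$, gives a possibly degenerate ellipsoid $\mathcal{E}$ with $\mathcal{E}\subset E(x)\subset\sqrt d\,\mathcal{E}$. The widths of an ellipsoid are its semi-axes. Hence an orthonormal basis $f_1,\dots,f_d$ along the axes of $\mathcal{E}$, in decreasing order of length, satisfies
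\[
a_i(x)f_i\in\sqrt d\,E(x),\qquad|u\cdot f_i|\leq\sqrt d\,a_i(x)\quad\text{for all }u\in E(x).
\]
Let $P$ project onto the span of those $f_i$ with $a_i(x)\geq t$. Both claims follow on expanding $u$ in this basis.
\end{proof}

The next lemma is a form of Young's estimate \cite{young} for Stieltjes integrals.

\begin{lemma}\label{lem:young}
Let $x$ be a Lipschitz path in $B$ and $V$ a $1$-Lipschitz vector field on $B$. For every interval $I$ and every $y\in x(I)$,
\[
\Big|\int_IV\cdot dx-V(y)\cdot\Delta_I\Big|\leq6Q(I).
\]
\end{lemma}

\begin{proof}
Form the nested partitions of $I$ from a scale $s_0>D(I)$, so that $\PC_{s_0}=\{I\}$. The left-endpoint Riemann sums over $\PC_s$ converge to the integral. If the subdivision of a member of $\PC_{2s}$ contains $q$ crossings, then it introduces at most $q$ new left endpoints. Each of these changes the sum by at most $2s\cdot s$. The total change over all scales is thus at most $2Q(I)$. Replacing the initial position of $I$ by $y$ in the first sum costs at most $D(I)^2\leq4Q(I)$.
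\end{proof}

Our last lemma constructs the radial field on finite sets. The reason it works is that $\Lambda$ obeys the Leibniz rule on scalars, so that a single vector differentiates every monomial $f$ into $\Lambda(f)$.

\begin{lemma}\label{lem:euler}
For each $n\geq1$ there is $C_*$ such that, for all $y_1,\dots,y_n\in B$, there are $\xi_1,\dots,\xi_n\in\RB^d$ satisfying
\begin{equation}\label{eq:euler}
\begin{gathered}
|\xi_i-\Lambda(y_i-p)|\leq C_*|y_i-p|,\qquad|\xi_i-\xi_j-\Lambda(y_i-y_j)|\leq C_*|y_i-y_j|,\\
|\xi_i\cdot\nabla h(y_i)-\Lambda(h(y_i))|\leq C_*|h(y_i)|
\end{gathered}
\end{equation}
for all $i,j$.
\end{lemma}

\begin{proof}
Apply \ref{F3} on $(\RB^d)^n$ to the functions $h(y_i)$, the coordinates of $y_i-p$, and the coordinates of $y_i-y_j$ for $i\neq j$. Cover $\pi^{-1}(B^n)$ by finitely many compact coordinate boxes, on each of which every function $f$ of this list has the form $f\circ\pi=t^a\,g(t)$ with $g$ analytic and nonvanishing.

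Given $Y\in B^n$, choose a preimage $t$ in one of the boxes, and let $Z$ be the tangent vector at $t$ with coordinates $\Lambda(t_l)$. It is uniformly bounded. It also satisfies $Z(t^a)=\Lambda(t^a)$ for every monomial, including when some coordinates of $t$ vanish. Consequently
\[
Z(f\circ\pi)=g\,\Lambda(t^a)+t^aZ(g)=\Lambda(f(Y))+O(|f(Y)|).
\]
Put $(\xi_1,\dots,\xi_n):=d\pi_t(Z)$. This gives the last inequality of \eqref{eq:euler}, and gives the first two with $\Lambda$ applied coordinatewise. For a vector $v$, each coordinate of $\Lambda(v)$ differs from $\Lambda(v^l)$ by $|v^l|\log(|v|/|v^l|)\leq|v|$, which completes the proof.
\end{proof}

\section*{Declaration of AI assistance}

This paper, including its proofs, was produced by an AI system.

\end{document}
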